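# Fundamental Limits and Range–Performance Tradeoffs in One-Dimensional Directed Consensus Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study first-order consensus networks of $n$ noisy agents on a line. Each agent may use its $k$ nearest neighbors on either side, with static gains in $[0,1]$. With symmetric gains, the steady state dispersion per agent is at least of order $n$ for every fixed $k$. We determine the best achievable order for directed gains that preserve the network average. For every fixed $k\ge2$ it is $n^{\gamma_k}$, where $\gamma_k=1/(3\cdot2^{k-2})$, so each further unit of range halves the exponent. For a platoon with a noiseless leader, in which no follower exerts more total weight than it receives, the optimal exponent is $1/(3\cdot2^{k-1}-1)$. Without these balance conditions, we prove lower and upper bounds whose exponents are positive and decay exponentially in $k$. In particular, bounded nonnegative static gains of fixed range cannot achieve polylogarithmic dispersion per agent on a line.

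## 1. Introduction

A fundamental limit tells a network designer when further tuning is pointless and the architecture must change. For consensus networks the usual test case is a long string of agents driven by independent disturbances. The question is how well the string can hold together when each agent senses only a few neighbors.

Siami and Motee [1] studied such limits for undirected networks. They showed that the path has total steady state dispersion $(n^2-1)/12$, the worst among connected unweighted graphs, and they derived tradeoffs between dispersion and the sparsity and locality of the coupling graph. Bamieh, Jovanović, Mitra and Patterson [2] proved that, for spatially invariant feedback of bounded effort on a ring, dispersion per agent grows linearly for every fixed range. They noted that optimal $\mathcal H_2$ design with a prescribed neighborhood is an open nonconvex problem. The linear law persists for fixed spatially invariant controllers with one memory state [3]. In these settings a larger fixed range improves only a constant.

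Asymmetry and heterogeneity are known to improve stability margins and disturbance amplification in platoons [4], [5], and dispersion in directed networks was studied in [6]. The closest result to ours is due to Lin, Fardad and Jovanović [7]. For nearest neighbor platoons with a leader, they showed that following the predecessor gives dispersion $\sqrt n$ per agent. Their computations gave the same order for optimized gains under bounded control energy.

We show that for directed nonnegative gains the range determines the exponent. Our first contribution, in Section 4, is the exact order of the optimum over all average-preserving gains in $[0,1]$, for every fixed range. We also prove a polynomial lower bound that does not require the average to be preserved. Section 5 states the resulting tradeoff between range and performance. Section 6 treats platoons with a leader, where, under the corresponding balance condition, the exponent $1/2$ of [7] is the first term of the sequence $1/2,\,1/5,\,1/11,\,1/23,\dots$ of optimal exponents.

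Several ingredients are classical. Two opposite directed lanes appear in lifted Markov chains [8], [9]. Spreading a signal by splitting it between lanes of different speeds is Taylor's mechanism [10]. The lower bounds use Doob's conditioning of a Markov chain and a discrete form of Kruzhkov's entropy fluxes [11]. The new elements are a recursive arrangement of lanes and an induction on width which proves that arrangement optimal.

**Remark 1.** Proofs are collected in the appendix.

## 2. Mathematical Notations

We write $\mathbf 1$ for the all-ones vector, $M_n=I-\frac1n\mathbf 1\mathbf 1^{T}$, and $\mathbf j=\sqrt{-1}$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Products, quotients, absolute values and inequalities of vectors are entrywise.

The range $k$ is fixed throughout. The constants $c,C$, and those implied by $\lesssim$, $\asymp$, $\mathcal O$, $\Omega$ and $\Theta$, depend only on $k$. Set

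$$\alpha_k=\frac1{3\cdot2^{k-1}-1}\quad(k\ge1),\qquad \gamma_k=\frac1{3\cdot2^{k-2}}\quad(k\ge2).$$

These numbers satisfy

$$\alpha_1=\frac12,\qquad \alpha_k=\frac{\alpha_{k-1}}{2+\alpha_{k-1}},\qquad \gamma_k=\frac{\alpha_{k-1}}{1+\alpha_{k-1}}.\tag{1}$$

## 3. Directed Consensus Networks and their Performance Measure

Consider

$$\dot\psi_x=\sum_{y\ne x}a_{xy}(\psi_y-\psi_x)+\xi_x,\qquad x=1,\dots,n,\tag{2}$$

where the $\xi_x$ are independent white noises of unit intensity. In matrix form, $\dot\psi=-L\psi+\xi$.

**Assumption 1.** The gains are constant in time and satisfy $0\le a_{xy}\le1$. They may depend on $x$, $y$ and $n$.

**Definition 1.** The network has *range* $k$ if $a_{xy}=0$ whenever $|x-y|>k$. It is *balanced* if $\mathbf 1^TL=0$.

Balance means that the feedback preserves the average of the states [12]. As in [1], performance is measured by the steady state dispersion

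$$\rho_{ss}(L)=\lim_{t\to\infty}\mathbb E\|M_n\psi(t)\|^2=\int_0^\infty\|M_ne^{-tL}\|_F^2\,dt.$$

Let $\rho^{\rm sym}(n,k)$, $\rho^{\rm bal}(n,k)$ and $\rho^{\rm all}(n,k)$ be its infima over symmetric, balanced and arbitrary networks of range $k$ that satisfy Assumption 1.

A symmetric Laplacian of this kind is at most $k^3$ times the path Laplacian in the semidefinite order. Hence $\rho^{\rm sym}(n,k)=\Theta(n^2)$. A balanced network of range $1$ is symmetric, so $\rho^{\rm bal}(n,1)=(n^2-1)/12$.

## 4. Fundamental Limits on the Performance Measure

### 4.1 A Limit Imposed by Width

**Definition 2.** A matrix $A$ indexed by a finite set $U$ is *layered of width* $b\le k$ if the following conditions hold.

- The set $U$ is partitioned into layers $U_i$, $i\in\mathbb Z$, each with at most $b$ nodes.
- For $x\neq y$, the number $a_{xy}:=-A_{xy}$ lies in $[0,1]$ and vanishes unless $x,y$ lie in equal or adjacent layers.
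- We have $A\mathbf 1\ge0$ and $A_{xx}\le2k+1$.

It is *sub-balanced* if also $A^T\mathbf 1\ge0$.

Cutting a network of range $k$ into blocks of $k$ consecutive agents shows that its Laplacian is layered of width $k$. Define

$$H(A)=\int_0^\infty\|e^{-tA}\|_F^2\,dt,\qquad m_A(s)=s\,\mathbf 1^T(sI+A)^{-1}\mathbf 1 .$$

The first quantity is the total variance of $\dot\psi=-A\psi+\xi$. The second measures how much of the initial state $\mathbf 1$ survives for a time of order $1/s$.

**Theorem 1.** *There is an absolute constant $c_0\in(0,1)$ such that, for every layered matrix $A$ of width $b$ and every $s>0$:*

*(a) if $A$ is sub-balanced, then $m_A(s)\lesssim s^{\alpha_b}H(A)$;*

*(b) in general, $m_A(s)\lesssim s^{\beta_b}H(A)$, where $\beta_b=c_0^{\,b}$.*

Thus a narrow network that retains a signal for a long time must accumulate noise.

### 4.2 Optimal Scaling Laws

**Theorem 2.** *Under Assumption 1, for every fixed $k\ge2$,*

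$$\rho^{\rm bal}(n,k)=\Theta\big(n^{1+\gamma_k}\big).$$

*The upper bound is attained by explicit networks in which every agent measures at most two other agents.*

These networks use bounded control energy per agent. Indeed, balance gives $\mathbb E[\psi^TL\psi]=(n-1)/2$ in steady state. With at most two gains per agent, $\|L\psi\|^2\le4\psi^TL\psi$, so $\mathbb E\|L\psi\|^2\le2(n-1)$.

A polynomial limit remains when balance is dropped.

**Theorem 3.** *There is an absolute constant $c_*>0$ such that, under Assumption 1, for every fixed $k\ge1$,*

$$\rho^{\rm all}(n,k)=\Omega\big(n^{1+c_*^{\,k}}\big).$$

| Network | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| Symmetric | $n$ | $n$ | $n$ | $n$ |
| Balanced | $n$ | $n^{1/3}$ | $n^{1/6}$ | $n^{1/12}$ |
| Sub-balanced with a leader (Section 6) | $n^{1/2}$ | $n^{1/5}$ | $n^{1/11}$ | $n^{1/23}$ |

*Table 1. Optimal order of dispersion per agent under Assumption 1.*

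## 5. Fundamental Tradeoffs Between Range and Performance Measure

Theorem 2 gives the exact range needed to reach a prescribed growth rate.

**Corollary 1.** *Let $0<\varepsilon<1$. Balanced networks of fixed range $k$ satisfying Assumption 1 can achieve $\rho_{ss}/n=\mathcal O(n^\varepsilon)$ if and only if $k\ge2$ and*

$$\varepsilon\,2^k\ge\frac43 .$$

The construction also transfers to every underlying graph.

**Corollary 2.** *Let $k\ge2$, and let $\mathcal G$ be a connected graph on $n$ nodes. There is a balanced network satisfying Assumption 1 with $\rho_{ss}=\mathcal O(n^{1+\gamma_k})$, in which every node measures at most two others, each within distance $2k+1$ in $\mathcal G$.*

## 6. Best Achievable Coherence in a Vehicle Platoon

In the kinematic platoon model of [7], $\psi_x$ is the position error of vehicle $x$. Add to (2) a leader at position $0$ with $\psi_0\equiv0$, which only vehicles $1,\dots,k$ can measure. The followers obey $\dot\psi=-A\psi+\xi$, where $A$ is the grounded Laplacian. Their total position variance is $H(A)$.

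Here $A$ is sub-balanced when the total gain placed on each follower by the others is at most that follower's own total gain. Symmetric control and uniform predecessor following both have this property.

**Theorem 4.** *Fix $k\ge1$ and impose Assumption 1. The least total variance of a sub-balanced platoon of range $k$ is $\Theta(n^{1+\alpha_k})$. Without sub-balance, it is $\Omega(n^{1+\beta_k})$.*

## 7. Discussion and Conclusion

Among balanced networks with bounded nonnegative gains, the linear growth of dispersion per agent on a line is a consequence of symmetry. A range of $k$ leaves room for $k$ directed lanes, and each lane beyond the second halves the optimal exponent.

The results are asymptotic, and the constants have not been optimized in $k$. The exact exponent without balance remains undetermined. The lower bounds use nonnegativity throughout and make no claim about negative gains or dynamic controllers.

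## 8. Appendix

### Definitions and Auxiliary Results

A layered matrix describes a walker that jumps from $x$ to $y$ at rate $a_{xy}$ and is killed at rate $(A\mathbf 1)(x)$. Its transition matrix is $P_t=e^{-tA}$. The number $m_A(s)$ is the sum, over starting nodes, of the probability of surviving an independent exponential time of rate $s$. In particular, $m_A$ is nondecreasing.

Every principal submatrix $A_R$ is layered, and it is sub-balanced if $A$ is. Also $0\le e^{-tA_R}\le P_t$ entrywise on $R$, so $\sum_RH(A_R)\le H(A)$ for disjoint sets $R$. The bound $P_t(x,x)\ge e^{-tA_{xx}}$ and the Cauchy–Schwarz inequality give

$$m_A(s)\le|U|\lesssim H(A),\qquad \|(sI+A)^{-1}\|_F^2\le \frac{H(A)}{2s}.\tag{3}$$

Let $m_*(\sigma)$ be the maximum of $m_{A_R}(\sigma)$ over sets $R$ that omit a node from every nonempty layer. These submatrices have width $b-1$. If $b=1$, then $m_*=0$.

Take positive vectors $u\le\mathbf 1$ and $v$, and a vector $f$ with $|f|\le u$. Put $g=f/u$ and $q_{xy}=v(x)a_{xy}u(y)$. The *current* of a vector $\phi$ across cut $i$ is

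$$J_i[\phi]=\sum_{x\in U_i,\ y\in U_{i+1}}\big(q_{xy}\phi(y)-q_{yx}\phi(x)\big).$$

For $x\in U_i$, define the *relative current* and the *local energy* by

$$\Delta(x)=J_i[g]-g(x)J_i[\mathbf 1],\qquad \mathcal E(x)=\sum_ya_{xy}u(y)|g(y)-g(x)|^2 .$$

Direct expansion gives

$$A(u\phi)(x)=\phi(x)(Au)(x)+\sum_ya_{xy}u(y)\big(\phi(x)-\phi(y)\big),\tag{4}$$

$$J_i[\phi]-J_{i-1}[\phi]=\sum_{x\in U_i}\big(u\phi\,A^Tv-v\,A(u\phi)\big)(x).\tag{5}$$

The first lemma shows that a large relative current with small energy forces long survival in a narrower network.

**Lemma 1.** *Let $f$ be real, $\eta>0$ and $0<\sigma\le1$.*

*(a) If $A$ is sub-balanced, $v\le\mathbf 1$, and $|Au|+|Af|+|A^Tv|\lesssim\sigma\eta$ entrywise, then*

$$\sum_{x:\,|\Delta(x)|>\eta}u(x)\lesssim m_*(\sigma)+\frac{\|\mathcal E\|_1}{\eta^2\sigma}.$$

*(b) Let $\kappa\ge v$ satisfy $A^T\kappa\ge-\sigma\kappa/2$. Put $V=\max(1,\|\kappa\|_\infty)$ and $S=\kappa^T(|Au|+|Af|+\mathcal E/\eta)+\|A^Tv\|_1$. Then*

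$$\sum_xu(x)v(x)|\Delta(x)|\lesssim\eta\|\kappa\|^2+S\Big(\|\kappa\|\sqrt{m_*(\sigma)}+\frac V\sigma\Big).$$

*Proof.* In case (a), set $\kappa=\mathbf 1$ and $V=1$. In both cases put

$$w=|Au|+|Af|+\mathcal E/\eta,\qquad r_i=\sum_{x\in U_i}(\kappa w+|A^Tv|)(x).$$

Suppose that $|\Phi|,|\Phi'|\le B$ on $[-1,1]$ and that $\Phi'$ is $B/\eta$-Lipschitz. Taylor's formula and (4), applied to $\Phi(g)$ and to $g$, give

$$|A(u\Phi(g))|\lesssim Bw.\tag{6}$$

Let $\chi(z)$ equal $0$ for $z\le0$, $z^2/(2\eta)$ for $0\le z\le\eta$, and $z-\eta/2$ for $z\ge\eta$. For $|z|\le1$ define $F_i(z)=J_i[\chi(g-z)]$. Then $|F_i|,|F_i'|\lesssim V$, and $F_i'$ is $\mathcal O(V/\eta)$-Lipschitz. By (5) and (6),

$$|F_i(z)-F_{i-1}(z)|\lesssim r_i.\tag{7}$$

In each nonempty layer choose a node $x_i$ that maximizes $g$. Let $R$ consist of the other nodes. Since $\chi(g-g(x_i))$ vanishes on $U_i$, and $\chi$ is nondecreasing with $\chi(z)\le z^2/(2\eta)$,

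$$0\le F_i(g(x_i))\le\frac1{2\eta}\sum_{x\in U_i}v(x)\mathcal E(x)\le r_i.\tag{8}$$

Let $\Gamma(z)=\eta\tanh(z/\eta)$ in case (a), and $\Gamma(z)=z$ in case (b). For $x\in U_i$ put $D(x)=\Gamma(F_i(g(x)))$. Apply (6) to $\Phi=\Gamma\circ F_i$. Use (7) to account for neighbors in other layers, and (8) to remove the nodes $x_i$. For $x\in R\cap U_i$ this gives

$$|A_R(uD)(x)|\lesssim d(x):=Vw(x)+r_{i-1}+r_i+r_{i+1}.$$

The matrix $(\sigma I+A_R)^{-1}$ is nonnegative. Writing $u^R=\sigma(\sigma I+A_R)^{-1}\mathbf 1$, we therefore have, on $R$,

$$u|D|\lesssim\|D\|_\infty u^R+(\sigma I+A_R)^{-1}d.\tag{9}$$

Let $\tilde F_i$ be defined in the same way from $-f$. Since $z=\chi(z)-\chi(-z)+\mathcal O(\eta)$, for $x\in U_i$ we have

$$|\Delta(x)|\le|F_i(g(x))|+|\tilde F_i(-g(x))|+C\eta\sum_{y\in U_i\cup U_{i+1}}v(y).\tag{10}$$

*Case (a).* Here $\|D\|_\infty\le\eta$. The vector $d$ is bounded by $C\sigma\eta\mathbf 1$ plus a nonnegative vector of sum $\mathcal O(\|\mathcal E\|_1/\eta)$. The column sums of $(\sigma I+A_R)^{-1}$ are at most $1/\sigma$. Summing (9), and using the middle bound in (8) outside $R$, gives

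$$\sum_xu|D|\lesssim\eta\,m_*(\sigma)+\frac{\|\mathcal E\|_1}{\eta\sigma}.$$

If $|\Delta(x)|>C'\eta$ with $C'$ large, then (10) gives $|D(x)|\ge\eta/2$ for one of $f$ and $-f$. Running the argument with $\eta/C'$ proves (a).

*Case (b).* Telescoping (7) gives $\|D\|_\infty\lesssim\sum_ir_i=S$. Moreover,

$$\kappa^Tu^R\le\|\kappa\|\sqrt{m_*(\sigma)},\qquad \kappa^T(\sigma I+A_R)^{-1}\le\frac2\sigma\kappa^T,\qquad \kappa^Td\lesssim VS,$$

where $\kappa$ is restricted to $R$. Sum (8) and (9) with weights $\kappa$ and apply (10). ∎

The second lemma shows that a small relative current forces a large variance. Assume $H(A)<\infty$ and $0<s\le1$. Put

$$u^\circ=s(sI+A)^{-1}\mathbf 1,\qquad v^\circ=s(sI+A^T)^{-1}\mathbf 1,$$

$$m=m_A(s),\qquad\mu=(v^\circ)^Tu^\circ,\qquad t_0=\frac{\mu}{2sm}.$$

Both vectors are positive and have sum $m$. Also $u^\circ\le\mathbf 1$, $0\le Au^\circ\le s\mathbf 1$ and $A^Tv^\circ\ge-sv^\circ$. For $\tau\in[t_0/2,t_0]$ and $0\le t\le\tau$, define

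$$u_t=P_{\tau-t}u^\circ,\qquad v_t=P_t^Tv^\circ,\qquad\pi_t=u_tv_t.$$

Then $u^\circ-s\tau\mathbf 1\le u_t\le u^\circ$, $|Au_t|\le s\mathbf 1$, and $v_t\le e^{st}v^\circ\le2v^\circ$. The total mass $\mu'$ of $\pi_t$ is independent of $t$ and lies in $[\mu/2,\mu]$. If $A$ is sub-balanced, then also $v_t\le\mathbf 1$ and $|A^Tv_t|\le s\mathbf 1$.

We take $\kappa=\mathbf 1$ when proving Theorem 1(a) and $\kappa=2v^\circ$ when proving Theorem 1(b). As before, $V=\max(1,\|\kappa\|_\infty)$.

Let $p_i(t)=\sum_{x\in U_i}\pi_t(x)$. For $x\in U_i$, let $Y_t(x)=\sum_{i'<i}p_{i'}(t)$ be the mass to the left of $x$. Given $|\vartheta|\le\theta$, put

$$f_t=P_{\tau-t}\big(u^\circ e^{\mathbf j\vartheta Y_\tau}\big),\qquad Z(t)=\sum_xv_t(x)f_t(x)e^{-\mathbf j\vartheta Y_t(x)}.$$

Note that $|f_t|\le u_t$. Form $g_t,\Delta_t,\mathcal E_t$ from $u_t,v_t,f_t$.

**Lemma 2.** *For $x\in U_i$,*

$$|Af_t|\le P_{\tau-t}|Af_\tau|,\qquad |Af_\tau(x)|\lesssim s+\theta\big(p_{i-1}(\tau)+p_i(\tau)\big),\qquad\int_0^\tau\kappa^T\mathcal E_t\,dt\lesssim m.\tag{11}$$

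*Furthermore,*

$$|\dot Z|\lesssim\theta\sum_x\pi_t|\Delta_t|+\theta\sum_ip_i|\dot p_i|+\theta^2V\sum_ip_i^2.\tag{12}$$

*If $\int_0^\tau|\dot Z|\,dt\le\mu/4$ for all $\tau\in[t_0/2,t_0]$ and all $|\vartheta|\le\theta$, then*

$$H(A)\gtrsim\frac{\mu^5}{s\,m^3\|v^\circ\|^2(\theta^{-1}+V)}.\tag{13}$$

*Proof.* The first two bounds in (11) follow from $AP_t=P_tA$ and (4). Identity (4) also gives

$$\partial_t(u_t|g_t|^2)=A(u_t|g_t|^2)+\mathcal E_t.$$

Pair this with $\kappa$ and integrate. Since $A^T\kappa\ge-s\kappa$, $\kappa^Tu_t\le2m$ and $s\tau\le1/2$, the third bound follows.

By (5), the derivative of $\sum_{U_i}v_tf_t$ is $J_{i-1}[g_t]-J_i[g_t]$. Likewise $\dot p_i=J_{i-1}[\mathbf 1]-J_i[\mathbf 1]$. Put $z_i=\exp(-\mathbf j\vartheta\sum_{i'<i}p_{i'})$. Summation by parts gives

$$\dot Z=\sum_iz_i\Big((e^{-\mathbf j\vartheta p_i}-1)J_i[g_t]+\mathbf j\vartheta J_{i-1}[\mathbf 1]\sum_{x\in U_i}\pi_tg_t\Big).$$

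Expand the exponential to first order, substitute $J_{i-1}[\mathbf 1]=J_i[\mathbf 1]+\dot p_i$, and use $|J_i[g_t]|\lesssim V$. This proves (12).

For the last assertion, give the pair $(x,y)$ the mass $v^\circ(x)P_\tau(x,y)u^\circ(y)$. The marginals are $\pi_0$ and $\pi_\tau$, and $Z(0)$ is the integral of $e^{\mathbf j\vartheta(Y_\tau(y)-Y_0(x))}$ against this measure. Since $Z(\tau)=\mu'$, the hypothesis gives $\operatorname{Re}Z(0)\ge\mu'/2$. Averaging over $\vartheta\in[-\theta,\theta]$ shows that the pairs with

$$|Y_\tau(y)-Y_0(x)|\le4/\theta$$

have mass at least $\mu'/4\ge\mu/8$.

Put $\delta=\mu/(48m)$ and $K=48\|v^\circ\|^2/\mu$. Discard the pairs with $u_0(x)<\delta$, or $v_\tau(y)<\delta$, or $v^\circ(x)>K$. Each condition removes mass at most $\mu/48$, so mass at least $\mu/16$ remains. On the remaining pairs,

$$v^\circ(x)^2u^\circ(y)^2\le K\delta^{-2}\pi_0(x)\pi_\tau(y).$$

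For fixed $x$, the admissible nodes $y$ have $\pi_\tau$-mass $\mathcal O(\theta^{-1}+V)$. The Cauchy–Schwarz inequality yields

$$\mu^2\lesssim\|P_\tau\|_F^2\,K\delta^{-2}\mu\,(\theta^{-1}+V).$$

Integration over $\tau\in[t_0/2,t_0]$ gives (13). ∎

### Proof of Theorem 1

Assume $H=H(A)<\infty$ and use induction on $b$. Lemma 1 is applied separately to the real and imaginary parts of $f_t$.

**Part (a).** The function $s^{-\alpha_b}m_A(s)$ tends to zero at $0$ and at $\infty$. It suffices to treat a point $s$ where it is maximal. By (3), we may assume $s\le1$. Differentiation gives $sm_A'(s)=m-\mu$, so

$$\mu=(1-\alpha_b)m\ge m/2.$$

Put $h=H/m\gtrsim1$. We must show $h\gtrsim s^{-\alpha_b}$.

Let $\theta=C_0sh$, with $C_0$ a large constant, so that $\theta\ge s$. If $\theta>1$, we are done. Otherwise, since $\|v^\circ\|^2\le m$, inequality (13) would give $H\gtrsim m\theta/s=C_0H$. This is false for large $C_0$. Hence $\int_0^\tau|\dot Z|>m/8$ for some $\tau$ and $\vartheta$. Since $p_i\lesssim1$ and $|\dot p_i|\lesssim s$, inequality (12) implies

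$$m\lesssim\theta\int_0^\tau\sum_xu_t|\Delta_t|\,dt+\frac{\theta^2m}s.\tag{14}$$

If $b=1$, then $|\Delta_t|\le\sqrt{\mathcal E_t}$. By (11) and Cauchy–Schwarz, the first term in (14) is $\mathcal O(\theta m/\sqrt s)$. Thus $\theta\gtrsim\sqrt s$, that is, $h\gtrsim s^{-1/2}$.

Now let $b\ge2$ and $a=\alpha_{b-1}\le1/2$. By induction, $m_*(\sigma)\lesssim\sigma^aH$. We also have $|\Delta_t|\lesssim1$ and $|Au_t|+|Af_t|+|A^Tv_t|\lesssim\theta$. For $K\ge1$ and $0<\eta\lesssim1$, apply Lemma 1(a) with $\sigma=K\theta\eta^{-3/2}$:

$$\sum_{|\Delta_t(x)|>\eta}u_t(x)\lesssim(K\theta)^a\eta^{-3a/2}H+\frac{\|\mathcal E_t\|_1}{K\theta\sqrt\eta}.$$

If $\sigma>1$, the same bound follows from (3). Both powers of $\eta$ are integrable at zero. Integrate in $\eta$ and then in $t$. By (11) and (14),

$$m\lesssim\frac\theta s(K\theta)^aH+\frac mK+\frac{\theta^2m}s,$$

with a constant independent of $K$. Fix $K$ large enough to absorb the middle term. Then either $h^2(sh)^a\gtrsim1$ or $sh^2\gtrsim1$. By (1), each alternative implies $h\gtrsim s^{-\alpha_b}$.

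**Part (b).** Write $\beta=\beta_b$ and $\beta'=\beta_{b-1}$, with $\beta_0=1$. By (3), it suffices to treat $s$ below a small constant. Put $h=s^{-\beta}$.

Cut the layers into runs of length $\lceil h/s\rceil$, using a uniformly random offset. Before an exponential time of rate $s$, the walker makes $\mathcal O(1/s)$ jumps on average. It therefore crosses a cut with probability $\mathcal O(1/h)$. For some offset, the resulting pieces $R$ satisfy

$$m_A(s)\le\sum_Rm_{A_R}(s)+CH/h.$$

Since $\sum_RH(A_R)\le H$, we may assume $|U|\lesssim h/s$. We suppose that $m>H/h$ and derive a contradiction.

Below, $\mathsf P$ denotes a bound $Ch^{e}$, possibly different at each occurrence, whose exponent $e$ is an absolute constant. By (3), each of $m$, $|U|$ and $H$ is at most $\mathsf P/s$, and

$$m^2/|U|\le\|v^\circ\|^2\le s|U|H/2.$$

Together with $|U|\lesssim H<hm$, this gives

$$m\ge\frac1{\mathsf Ps},\qquad \|v^\circ\|^2\le\frac{\mathsf P}s,\qquad V\le\frac{\mathsf P}{\sqrt s}.$$

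If $\zeta$ is the walker's lifetime, then

$$u^\circ(x)=\mathbb E_x[1-e^{-s\zeta}],\qquad \mu=\sum_x\mathbb E_x[1-(1+s\zeta)e^{-s\zeta}].$$

Since $1-(1+z)e^{-z}\ge\frac12(1-e^{-z})^2$ for $z\ge0$, we obtain $\mu\ge m^2/(2|U|)\ge1/(\mathsf Ps)$. In particular, $\tau\ge1/(\mathsf Ps)$.

Take $\theta=sh^{e_0}$, where $e_0$ is a large absolute constant. If $c_0$ is small enough, then $V\lesssim1/\theta$. Inequality (13) would give $H\ge h^{e_0}/(\mathsf Ps)$, which is false for large $e_0$ and small $s$. Fix such an $e_0$. For some $\tau$ and $\vartheta$ we then have

$$\int_0^\tau|\dot Z|\,dt>\frac\mu4\ge\frac1{\mathsf Ps}.\tag{15}$$

Apply Lemma 1(b) with $\sigma=s^{1/4}$ and $\eta=s^{\beta'/16}$. Each of

$$\kappa^T|Au_t|\le2sm,\qquad\kappa^T|Af_t|\lesssim sm+\theta\|v^\circ\|^2,\qquad\|A^Tv_t\|_1\le s(|U|+m)$$

is at most $\mathsf P$. By (11), the time average of $S$ is therefore at most $\mathsf P/\eta$. By induction, $m_*(\sigma)\lesssim\sigma^{\beta'}H$. Hence the time average of $\sum_x\pi_t|\Delta_t|$ is at most

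$$\frac{\mathsf P}s\Big(\eta+\frac{s^{\beta'/8}+s^{1/4}}\eta\Big)\le\mathsf Ps^{-1+\beta'/16}.$$

Also $\theta\tau\le\mathsf P$, $\sum_i|\dot p_i|\le\mathsf P$, $p_i\lesssim V$ and $\sum_ip_i^2\le\mathsf P/s$. The last two terms of (12) thus integrate to at most $\mathsf Ps^{-1/2}$. Consequently,

$$\int_0^\tau|\dot Z|\,dt\le\mathsf Ps^{-1+\beta'/16}.$$

Since $h=s^{-c_0\beta'}$, this contradicts (15) for a sufficiently small absolute $c_0$ and all small $s$. ∎

### Proof of Theorem 2: Lower Bound

Let $L$ be balanced, with $H=\rho_{ss}(L)<\infty$ and $n$ large. Put $h=H/n$ and $a=\alpha_{k-1}$. Since $\|M_ne^{-tL}\|_F^2=\|e^{-tL}\|_F^2-1$, we have $h\gtrsim1$.

Use $n'=\lceil n/k\rceil$ layers of consecutive agents. For a set $R$ of width $k-1$, apply Theorem 1(a) to $L_R+\sigma I$. We have

$$m_{L_R}(\sigma)\le2m_{L_R+\sigma I}(\sigma),\qquad H(L_R+\sigma I)\le H+\frac1{2\sigma}.$$

Therefore

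$$m_*(\sigma)\lesssim\sigma^aH\qquad(1/n\le\sigma\le1).\tag{16}$$

Let $\phi(x)$ be the layer number of $x$ divided by $n'$, shifted to have mean zero. Then $|\phi|\le\mathbf 1$ and $\|\phi\|^2\gtrsim n$. Set

$$s=\frac1{2H},\qquad f=s(sI+L)^{-1}\phi,\qquad u=v=\mathbf 1.$$

Then $|f|\le\mathbf 1$ and $Lf=s(\phi-f)$. Cauchy–Schwarz, as in (3), gives $\|f\|\le\|\phi\|/2$. Also $\|\mathcal E\|_1=2f^TLf\lesssim sn$.

Balance implies $J_i[\mathbf 1]=0$, so $\Delta(x)=J_i[f]$ on $U_i$. By (5),

$$|J_i[f]|\le2sn,\qquad\frac1{n'}\sum_iJ_i[f]=\phi^TLf\ge\frac s2\|\phi\|^2\gtrsim sn.$$

Hence, for a small constant $c$, there are $\Omega(n)$ nodes with $|\Delta(x)|>\eta:=csn=c/(2h)$.

Choose $\sigma=Kh/n$ with $K$ a large constant. If $\sigma>1$, then $h\gtrsim n$ and we are done. Otherwise $|Lf|\le2s\lesssim\sigma\eta$, and Lemma 1(a) with (16) gives

$$n\lesssim(Kh/n)^aH+n/K.$$

Absorbing the last term yields $h^{1+a}\gtrsim n^a$. By (1), $h\gtrsim n^{\gamma_k}$. ∎

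### Proof of Theorem 2: Upper Bound

We specify the gains as jump rates of the walker.

**Cables.** A *slice* is a block of at most $k$ consecutive nodes, numbered from the left. A *cable* with $p$ lanes is a string of slices whose two end slices have $p$ nodes. Each lane has a direction and a flux $w\in(0,1]$. Lane $r$ is entered at node $r$ of one end slice. It is left, at rate $w$, from node $r$ of the other end slice. When pieces are joined, each exit leads to the next entry on the same lane. In an isolated cable, exiting kills the walker.

Put $\nu_p=\alpha_{k-p+1}$ and $\delta=1/(4k)$. By (1),

$$\nu_k=\tfrac12,\qquad(1-\nu_p)(1+\nu_{p+1})=1+\nu_p.\tag{17}$$

Define cables $W_p(l)$ recursively, for any given directions and fluxes. The *base block* $W_p(0)$ has two slices of $p$ nodes. On each lane the walker moves from one slice to the other at a rate equal to the flux. For $p=k$, the cable $W_p(l+1)$ consists of two copies of $W_p(l)$. For $p<k$, it is the concatenation

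$$W_p(l+1)=W_p(l),\ D_1,\dots,D_p,\ W_p(l).$$

The *splitter* $D_r$ is a cable $W_{p+1}(\lfloor(1-\nu_p)l\rfloor)$ with one extra slice of $p+1$ nodes at each end. Inside it, lane $r$ of flux $w$ is replaced by two lanes with the same direction: lane $r$ of flux $(1-\delta)w$, and lane $p+1$ of flux $\delta w$. In the extra slice where lane $r$ enters, node $r$ jumps to node $p+1$ at rate $\delta w$. In the other extra slice, node $p+1$ jumps to node $r$ at that rate. All other lanes keep their directions and fluxes.

Every link lies within a slice or joins equally numbered nodes of adjacent slices, so the range is $k$. Inflow equals outflow at every node, counting entries and exits. Every node has at most two outgoing links and is visited at most once.

The outermost fluxes will equal $1$, so all nonzero rates lie in $[\delta^k,1]$. The number of nodes satisfies $|W_p(l)|\asymp2^l$, by downward induction on $p$. Nothing below changes if each outermost base block is lengthened by a bounded number of slices.

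For a lane with crossing time $X$, write $T(\omega)=\mathbb Ee^{-\mathbf j\omega X}$. In a lane of flux $w$, a node of total rate $w'$ is visited with probability $w'/w$. Thus $\mathbb EX$ is the number of nodes of the lane, including its branches, divided by $w$. In a cable $W$ we also have $\mathbb EX^2\lesssim|W|^2$. Hence

$$T(\omega)=1-\mathbf j\omega\,\mathbb EX+\mathcal O(\omega^2|W|^2),\qquad\mathbb EX\asymp|W|.\tag{18}$$

**Lemma 3.** *Every lane of $W=W_p(l)$ satisfies*

$$|T(\omega)|\lesssim\frac1{1+|\omega|}\exp\Big(-c|W|\min(1,|\omega|)^{1/(1-\nu_p)}\Big).\tag{19}$$

*The isolated cable has total variance $H\lesssim|W|^{1+\nu_p}$. The same variance bound holds for two $p$-lane cables joined end to end.*

*Proof.* The crossing time is a sum of independent times. The base blocks contribute at least $2^{l+1}$ exponential times of rate at most one. This proves (19) when $p=k$, and also when $|\omega|$ is bounded below.

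Consider a splitter $D_r$ with $S$ nodes. Its two branches have mean crossing times at least $S/(k\delta w)=4S/w$ and at most $4S/(3w)$, respectively. By the expansion in (18), their transforms satisfy $|T_1-T_2|\gtrsim|\omega|S$ when $|\omega|S$ is below a small constant. In that range,

$$|\delta T_1+(1-\delta)T_2|^2\le1-\delta(1-\delta)|T_1-T_2|^2\le1-c\,\omega^2S^2.$$

For small $\omega\neq0$, choose $l'\ge0$ so that $2^{(1-\nu_p)l'}|\omega|$ is within a factor of two of a sufficiently small constant. If $l'\ge l$, then (19) is trivial. Otherwise lane $r$ crosses $2^{l-l'-1}$ splitters $D_r$ of size $\asymp2^{(1-\nu_p)l'}$. Each contributes a factor of modulus at most $1-c$. This proves (19).

Write $\nu(W')=\nu_{p'}$ for a cable $W'$ with $p'$ lanes. Let $\Phi(x,y)=\int_0^\infty P_t(x,y)^2dt$. Expected occupation times are bounded, so all resolvent entries on the imaginary axis are bounded, and $\Phi\lesssim1$.

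Suppose a cable $W'$ of the recursion lies strictly between $x$ and $y$. Every path from $x$ to $y$ crosses one of its lanes. By the strong Markov property, the $(x,y)$ resolvent entry is at most a constant times the largest $|T(\omega)|$ among these lanes. Plancherel's identity and (19) give

$$\Phi(x,y)\lesssim|W'|^{\nu(W')-1}.\tag{20}$$

Pairs at bounded distance contribute $\mathcal O(|W|)$ to $H$. For any other pair, take the smallest cable of the recursion containing both nodes. It consists of boundedly many smaller cables and single slices. The interval between $x$ and $y$ therefore meets one of those smaller cables, say $W'$, in a prefix or suffix of length $d\asymp|x-y|$. That prefix or suffix contains in its interior a cable of size $\asymp d$ with as many lanes as $W'$. By (20), $\Phi(x,y)\lesssim d^{\nu(W')-1}$.

For given $W'$ and $d<|W'|$ there are $\mathcal O(d)$ such pairs. For $d=|W'|$ there are $\mathcal O(d^2)$. Thus

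$$H\lesssim\Sigma_p(l):=\sum_{W'}|W'|^{1+\nu(W')},$$

where the sum runs over all cables in the recursion for $W_p(l)$. Downward induction on $p$ and (17) give

$$\Sigma_p(l+1)\le2\Sigma_p(l)+\mathcal O\big(2^{(1+\nu_p)l}\big).$$

Hence $\Sigma_p(l)\lesssim2^{(1+\nu_p)l}$. The same count applies to two joined cables. ∎

**The network.** Put $a=\nu_2=\alpha_{k-1}$ and choose $\ell=2^l\asymp n^{1/(1+a)}$. Place single nodes $0,\dots,N$, called *hubs*, along the line, separated by *segments* $1,\dots,N$. Each segment has a rightward lane and a leftward lane, both of flux one. A hub feeds each lane that leaves it at rate one, and each lane ends at the next hub.

Every segment contains a copy of $W_2(l)$. Let $l_0=\lfloor(1-a)l\rfloor-C_2$, with an integer constant $C_2$ chosen below. If $i$ is an odd multiple of $2^{r+1}$, with $r\ge0$ and $l_0+5r\le l$, append $W_2(l_0+5r)$ to segment $i$. These extra cables prevent the segments from resonating together.

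All segments have even size. Choose the largest $N\equiv n-1\pmod2$ for which the network has at most $n$ nodes. The deficit is even and is $\mathcal O(\ell)$. Fill it by adding two-node slices evenly to the outermost base blocks of the last segment. The resulting network has $n$ nodes, is balanced and strongly connected, and has range $k$. Moreover, $N\asymp\ell^a\asymp n^{\gamma_k}$.

It remains to prove

$$\int_{-\infty}^\infty\|M_n(\mathbf j\omega I+L)^{-1}\|_F^2\,d\omega\lesssim nN.\tag{21}$$

By conjugation we may take $\omega>0$. Frequencies above $2\|L\|=\mathcal O(1)$ contribute $\mathcal O(n)$, so we consider only bounded $\omega$.

*Very low frequencies.* Let $G$ be the matrix of expected occupation times before hitting hub $0$. The successive hubs visited form a simple random walk on $\{0,\dots,N\}$. Each lane is crossed $\mathcal O(N)$ times on average before hub $0$ is reached, so $G(x,y)\lesssim N$. Balance gives $L^\dagger=M_nGM_n$ for the pseudoinverse, and hence $\|L^\dagger\|_F\lesssim nN$.

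Put $\omega_0=c/(nN)$, with $c$ small. For $\omega\le\omega_0$, the matrix in (21) equals $(I+\mathbf j\omega L^\dagger)^{-1}L^\dagger$ and has Frobenius norm $\mathcal O(nN)$. These frequencies contribute $\mathcal O(nN)$.

*Reduction to the hubs.* For $\omega>\omega_0$, drop $M_n$ and eliminate the segment nodes. Block inversion gives

$$(\mathbf j\omega I+L)^{-1}=G_0+E\,Q^{-1}E',$$

where $G_0$ is the resolvent of the isolated segments and $Q$ is the Schur complement on the hubs. By Lemma 3, $G_0$ contributes $\mathcal O(N\ell^{1+a})=\mathcal O(nN)$.

The columns of $E$ have disjoint supports. Each has a $1$ at its hub, and its other nonzero entries are resolvent entries from the incoming lanes to their exit nodes. By (19), an entry at distance $d$ from the hub is $\mathcal O(\exp(-cd\,\omega^{1/(1-a)}))$. The rows of $E'$ have the same description using outgoing lanes. Therefore

$$\|E\|^2,\ \|E'\|^2\lesssim\Lambda(\omega):=\min\big(\ell,\omega^{-1/(1-a)}\big),\qquad\int_0^\infty\Lambda^2\,d\omega\lesssim\ell^{1+a}.$$

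We must bound $\int\Lambda^2\|Q^{-1}\|_F^2\,d\omega$. If $T_i^\pm$ are the transforms of the two lanes of segment $i$, then

$$z^*Qz=\mathbf j\omega\|z\|^2+\sum_{i=1}^N\Big(|z_{i-1}|^2+|z_i|^2-T_i^+\bar z_{i-1}z_i-T_i^-\bar z_iz_{i-1}\Big).\tag{22}$$

*Low frequencies.* Write $\|\nabla z\|^2=\sum_i|z_i-z_{i-1}|^2$. By (18) and (22),

$$\operatorname{Re}\big((1-\mathbf j)z^*Qz\big)\ge\|\nabla z\|^2+c\,\omega\ell\|z\|^2-C\omega\ell\|z\|\|\nabla z\|-C\omega^2\ell^2\|z\|^2.$$

For $\omega\le c_1/\ell$, with $c_1$ small, this is at least a constant times $z^*Bz$. Here $B$ is the path Laplacian plus $\omega\ell I$. Hence $Q^{-1}=B^{-1/2}XB^{-1/2}$ with $\|X\|\lesssim1$. Hölder's inequality for Schatten norms gives

$$\|Q^{-1}\|_F^2\lesssim\|B^{-1}\|_F^2\lesssim\sum_{i=0}^N\big(i^2/N^2+\omega\ell\big)^{-2}.$$

Multiplying by $\ell^2$ and integrating from $\omega_0$ gives $\mathcal O(\omega_0^{-1}+\ell N^2)=\mathcal O(nN)$.

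*Remaining frequencies.* Put

$$e_i^2=|z_{i-1}-T_i^+z_i|^2+|z_i-T_i^-z_{i-1}|^2.$$

Since $|T_i^\pm|\le1$, we have

$$\operatorname{Re}z^*Qz\ge\frac12\sum_ie_i^2,\qquad\big||z_i|-|z_{i-1}|\big|\le e_i,\qquad|1-T_i^+T_i^-|\,|z_i|\le2e_i.$$

Call segment $i$ *good* if $|1-T_i^+T_i^-|$ exceeds a fixed small constant. If every hub is within $d\ge1$ segments of a good one, these inequalities give $\|z\|^2\lesssim d^2\operatorname{Re}z^*Qz$. Consequently,

$$\|Q^{-1}\|_F^2\lesssim Nd^4.\tag{23}$$

By (19), all segments are good when $\omega\ge C_1\ell^{a-1}$, with $C_1$ large. These frequencies contribute $\mathcal O(N\ell^{1+a})$.

By (18), we can choose $c_2\le c_1$ such that the lanes of $W_2(l')$ satisfy $|1-T^+T^-|\gtrsim1$ whenever $c_2/32\le\omega2^{l'}\le c_2$. Choose $C_2$ so that $C_12^{-C_2}\le c_2$. For each $\omega\in[c_1/\ell,\,C_1\ell^{a-1}]$, this condition holds for some $l'=l_0+5r\le l$ with $r\ge0$.

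A segment carrying that extra cable and the preceding odd segment have products $T_i^+T_i^-$ that differ exactly by the factor $T^+T^-$. One of the two is therefore good, provided neither is the last segment. Such pairs occur every $2^{r+2}$ segments, and $2^r\lesssim\ell^{a/5}=o(N)$. Thus (23) holds with $d\lesssim2^r$.

The frequencies assigned to $r$ have measure $\mathcal O(2^{-5r}\ell^{a-1})$. Their total contribution is at most a constant times

$$\sum_{r\ge0}\ell^2\cdot N2^{4r}\cdot2^{-5r}\ell^{a-1}\lesssim N\ell^{1+a}\asymp nN.$$

This proves (21), and Plancherel's identity completes the proof. ∎

### Proof of Theorem 3

Let $P_t=e^{-tL}$. Reaching $y$ from $x$ requires at least $|x-y|/k$ jumps, and the total jump rate is at most $2k$. Hence every column sum of $P_t$ is $\mathcal O(1+t)$. The column sums add up to $n$, so

$$\|P_t\|_F^2=\|M_nP_t\|_F^2+\tfrac1n\|P_t^T\mathbf 1\|^2\le\|M_nP_t\|_F^2+C(1+t).$$

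Take $s=n^{-1/2}$ and $A=L+sI$. Then $m_A(s)=n/2$ and $H(A)\le\rho_{ss}(L)+Cn$. Theorem 1(b) gives $\rho_{ss}(L)\gtrsim n^{1+\beta_k/2}$ for large $n$. We may take $c_*=c_0/2$. ∎

### Proof of Corollaries 1 and 2

Corollary 1 follows from Theorem 2, the identity $\gamma_k=\frac43\,2^{-k}$, and the value of $\rho^{\rm bal}(n,1)$.

For Corollary 2 we use the classical ordering behind the Hamiltonicity of the cube of a connected graph [13]. Walk around a rooted spanning tree in depth-first order. List each node of even depth at its first visit and each node of odd depth at its last visit.

When the walk is at depth $d$ after $r$ upward steps, the time is $2r+d$. A node listed at that moment has index $r+\lceil d/2\rceil+1$. Thus the $i$th node is listed at time $2i-2$ or $2i-3$. Nodes whose indices differ by at most $k$ are therefore within distance $2k+1$ in $\mathcal G$. Apply Theorem 2 in this order. ∎

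### Proof of Theorem 4

A walker starting at $x$ needs at least $x/k$ jumps to reach the leader. Hence, for $s\le1$,

$$n-m_A(s)\le\sum_{x\ge1}\Big(\frac{2k}{2k+s}\Big)^{x/k}\lesssim\frac1s.$$

For $s=C/n$ with $C$ large, we have $m_A(s)\ge n/2$. Both lower bounds follow from Theorem 1.

For the upper bound, take a leftward cable $W_1(l)$ of flux one with $n\le|W_1(l)|\lesssim n$. Keep its longest prefix that consists of whole slices and has at most $n$ nodes. No link leads from this prefix to the removed part. By Lemma 3, the prefix has total variance $\mathcal O(n^{1+\alpha_k})$.

Connect its exit to the leader through a unit-rate directed path on the fewer than $k$ missing nodes. All expected occupation times are bounded, so these nodes add $\mathcal O(n)$ to the variance. The resulting platoon is sub-balanced and has range $k$. ∎
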